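\documentclass[11pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbf R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\fstar}{f^\star_\pi}
\newcommand{\bx}{\mathsf x}
\newcommand{\bu}{\mathsf u}
\newcommand{\br}{\mathsf r}
\newcommand{\bs}{\mathsf s}
\newcommand{\num}{\mathsf{num}}
\newcommand{\den}{\mathsf{den}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Win}{W^{\rm in}}
\newcommand{\Wout}{W^{\rm out}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\bf\Large Three transformer layers suffice for optimal prediction\\[.5ex] in regression mixtures}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pathak, Sen, Kong and Das showed that an autoregressive transformer can implement the Bayes predictor for a finite mixture of linear regressions. Their proof translates an arithmetic circuit into a library of matrix operators, which in turn rests on a general simulation result from earlier work. We give a short proof that uses neither. The predictor is the derivative of a sum of exponentials divided by that sum. A single GeLU neuron, evaluated far out in its Gaussian tail, acts as an exponential. One feedforward block therefore produces both the sum and its derivative, and the next layer normalization divides them. The resulting transformer has three layers and one head per layer. Its size depends on neither the prompt length nor the accuracy.
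\end{abstract}

\section{Introduction}

Regression data often come in small batches, each drawn from one of several subpopulations. The best prediction for a new point in a batch averages the predictions of the subpopulations, weighting each by how well it explains the batch. \citet{pathak} observed that trained transformers come close to this rule. Their main theorem says that the architecture can represent it.

Their proof follows the formula for the rule. It forms residuals, squares and adds them, applies a softmax, multiplies by the component predictions, and adds again. This takes nine steps and six kinds of matrix operator. The softmax is the awkward step, because attention normalizes across tokens whereas the posterior is normalized across components. That step is expanded into a further program with three more operators. Underneath lie the Read-Arithmetic-Write ($\mathsf{RAW}$) construction and the arithmetic operators of \citet{akyurek}.

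This leads us to ask: \emph{can the weights be written down directly, with no intermediate language?} They can, and the main saving is that the posterior probabilities never have to be computed.

\paragraph{Our contributions:}
\begin{itemize}
\item We prove the representation theorem of \citet{pathak}, for the same architecture, by an explicit three-layer construction. The proof uses only a Taylor expansion, the Gaussian tail bound and continuity.
\item We replace the softmax, the products after it and their sum by $2m$ neurons and one scalar division, where $m$ is the number of components.
\item We state precisely what is implemented. Both the earlier construction and ours reach the predictor as a limit of networks of one fixed size. A separate argument shows that this limit cannot be removed.
\end{itemize}

\paragraph{Related work:}
We keep the opening of the circuit of \citet{pathak}, which squares and adds the residuals. Squaring with GeLU, and using a large coordinate to bypass layer normalization or to divide with it, are ideas of \citet{akyurek}; we prove the forms that we need. Appendix~\ref{sec:related} gives further credits and comparisons.

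\subsection{Generative model for data}

Fix integers $d,m,k\geq1$, a noise level $\sigma>0$, and vectors $w_1^\star,\dots,w_m^\star\in\R^d$, whose norms may be arbitrary. Let $\pi$ be the uniform distribution on these vectors. Draw $w\sim\pi$ and independent standard Gaussian covariates $x_1,\dots,x_{k+1}$. The label $y_l$ is $\langle w,x_l\rangle$ plus independent $\mathsf N(0,\sigma^2)$ noise. A predictor sees the \emph{prompt} $P=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$ and estimates $y_{k+1}$.

\subsection{Transformers}\label{sec:transformers}

We use the layers of \citet{pathak}. Each maps columns $h_1,\dots,h_{2k+1}\in\R^p$ to columns $h'_1,\dots,h'_{2k+1}$ in two stages.

\paragraph{Self-attention:}
A head has matrices $W^{\rm Q},W^{\rm K},W^{\rm V}\in\R^{d_{\rm att}\times p}$ and $W^{\rm C}\in\R^{p\times d_{\rm att}}$. It computes
\[
g_i=h_i+\sum_{i'<i}\alpha_{ii'}\,W^{\rm C}W^{\rm V}h_{i'},
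\qquad
\alpha_{ii'}\propto\exp\langle W^{\rm K}h_{i'},W^{\rm Q}h_i\rangle .
\]
The weights sum to one over $i'<i$, except that the sum is empty for $i=1$. If there are several heads, their contributions are added.

\paragraph{Feedforward network:}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The GeLU activation is $G(t)=t\Phi(t)$, applied entrywise. With $\Win\in\R^{d_{\rm ff}\times p}$ and $\Wout\in\R^{p\times d_{\rm ff}}$, the layer returns
\[
h_i'=g_i+\Wout G\big(\Win\lambda(g_i)\big),
\qquad
\lambda(h)=\frac{h-\bar h\1}{\rho(h)},
\qquad
\rho(h)=\frac{\|h-\bar h\1\|_2}{\sqrt p}.
\]
Here $\bar h$ is the mean of the entries of $h$. The layer normalization $\lambda$ is defined and continuous wherever these entries are not all equal.

\paragraph{Input and output:}
Column $i$ of the input is
\begin{equation}\label{eqn:input}
\big(\bx,\;1,\;i,\;(-1)^i,\;0,\dots,0\big),
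\qquad
\bx=\begin{cases}x_l&\text{if }i=2l-1,\\(y_l,0,\dots,0)\in\R^d&\text{if }i=2l.\end{cases}
\end{equation}
The output is the last entry of the last column. This is the format of \citet{pathak} with the positional coordinates made explicit. (Their operators address columns by position through $\mathsf{RAW}$, which uses positional embeddings.)

We say that a transformer of given size \emph{implements} $f$ if, for every compact set $\cK$ of prompts and every $\eps>0$, some choice of weights gives an output that is defined for all prompts and is within $\eps$ of $f$ on $\cK$. The size and the input encoding may not depend on $\cK$ or $\eps$. Equivalently, one sequence of weights converges to $f$ at every prompt, uniformly on bounded sets.

This is also the sense in which the original theorem holds, since the multiplication and division that it imports are limits of this kind \citep[Appendix~C]{akyurek}. Appendix~\ref{sec:exact} shows that, unless all components coincide, no finite weights give exact equality even on a small ball.

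\section{Representation}

Define the score and the prediction of component $j$ by
\[
s_j=-\frac1{2\sigma^2}\sum_{l=1}^k\big(\langle w_j^\star,x_l\rangle-y_l\big)^2,
\qquad z_j=\langle w_j^\star,x_{k+1}\rangle .
\]
By Bayes' rule, the predictor with least mean squared error is
\begin{equation}\label{eqn:bayes}
\fstar(P)=\frac ND,
\qquad\text{where}\quad
N=\sum_{j=1}^m z_j\exp(s_j)
\quad\text{and}\quad
D=\sum_{j=1}^m\exp(s_j).
\end{equation}

\begin{theorem}\label{thm:main}
The predictor $\fstar$ is implemented by an autoregressive transformer with three layers, one head per layer, and dimensions $p=d+3m+6$, $d_{\rm att}=m+1$ and $d_{\rm ff}=2m$.
\end{theorem}

\noindent The complete proof is in Appendix~\ref{sec:proof}.

The idea is that $N$ is the derivative of $D$ in the direction $z$:
\[
N=\lim_{n\to\infty}\;n\sum_{j=1}^m\big(\exp(s_j+z_j/n)-\exp(s_j)\big).
\]
So $N$ and $D$ both come from the same $2m$ exponentials of linear forms in $(s,z)$. Each exponential costs one neuron, because $G(t/n-n)/G(-n)\to\exp(t)$. Figure~\ref{fig:plan} shows how the work is divided among the layers.

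\begin{figure}[h]
\centering
\begin{tabular}{c|l|l}
Layer & Self-attention & Feedforward network\\ \hline
1 & bring $\langle w_j^\star,x_l\rangle$ to the column of $y_l$ & square the residuals\\
2 & add the squares to obtain $s_j$ & form $N$ and $D$\\
3 & unused & divide $N$ by $D$
\end{tabular}
\caption{The transformer of Theorem~\ref{thm:main}.}
\label{fig:plan}
\end{figure}

\section{Discussion}

The construction lets the activation exponentiate and the normalization divide, so attention only has to copy and add. Unequal mixing proportions are handled by multiplying the $j$th terms of $N$ and $D$ by the $j$th proportion, which changes one output matrix. Two other small changes, given in Appendix~\ref{sec:variants}, let the same weights serve many prompt lengths and give convergence of the mean squared error.

Like the original, this is a result about representation in real arithmetic. The components $w_j^\star$ are stored in the weights, and the weights grow as the error shrinks. We make no claim that training finds them. It would be interesting to know how large the weights must be at a given size and accuracy.

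\appendix

\section{Related work}\label{sec:related}

Earlier work bears on this paper in two ways: through constructions for mixture models, and through the devices used in the proof.

Among the constructions, that of \citet{pathak} is the only earlier proof of this theorem that we know. The closest later result is by \citet{dudley}, who approximate a Bayesian model average over change points on bounded inputs with four layers. They put quadratic features of the data into the embedding and obtain the posterior average from a universal approximation theorem. That argument does not give a feedforward width independent of the accuracy. \citet{jin} treat a different problem, in which the components are unknown and the transformer simulates expectation-maximization.

Among the devices, sharpening attention to select positions is standard; \citet{cookbook} collect such recipes. Proposition~\ref{prop:ops}(b) below merges the bypass and division tricks of \citet{akyurek} into one formula. \citet{hagiwara} also builds on their division trick. Our square is a variant of their GeLU product. Obtaining a mean by differentiating a partition function is classical, as are difference quotients of neurons \citep{leshno}. The rescaling of the Gaussian tail is the one that gives the Gumbel limit for Gaussian maxima. \citet{yakovlev} approximate exponentials and quotients by GeLU networks in Sobolev norms, and they clip with shifted GeLUs as we do in Appendix~\ref{sec:variants}. Appendix~\ref{sec:exact} uses the boundedness of normalized vectors, which \citet{naim} also use to prove a limitation of transformers.

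What we add is the combination of the tail exponential with the difference quotient, which removes the softmax and the products from the circuit.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sec:ops} states three elementary facts. Section~\ref{sec:construction} builds the transformer from them, and Section~\ref{sec:ops-proof} verifies them.

\subsection{Operations used by the transformer}\label{sec:ops}

We name the $d+3m+6$ coordinates of a column as follows:
\[
\big(\bx,\;1,\;i,\;(-1)^i,\;\bu,\;\br,\;\bs,\;\num,\;\den,\;\out\big).
\]
The blocks $\bu,\br,\bs\in\R^m$ and the last three scalars start at zero. The first $d+3$ coordinates are never changed. Let $e$ be the basis vector of the coordinate $\den$.

\begin{proposition}\label{prop:ops}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Selection.} Let $\kappa_i$ be $i$ or $(-1)^i$, and let $V\in\R^{p\times p}$ have rank at most $d_{\rm att}$. For each $\beta$, some head has $W^{\rm C}W^{\rm V}=V$ and $\alpha_{ii'}\propto\exp(\beta\kappa_{i'})$. As $\beta\to\infty$, these weights tend to the uniform distribution on the indices $i'<i$ that maximize $\kappa_{i'}$.

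\item[(b)] \emph{Division.} For each linear form $\ell$ on $\R^p$ with $\ell(e)=0$, there are linear forms $\ell^{[T]}$, $T>0$, such that
\[
\ell^{[T]}\big(\lambda(Tb\,e+v)\big)\longrightarrow\frac{\ell(v)}{b}\qquad\text{as }T\to\infty,
\]
uniformly on compact sets of pairs $(b,v)$ with $b>0$ and $v_{\out}=0$.

\item[(c)] \emph{Identity, square and exponential.} We have $G(t)-G(-t)=t$. As $n\to\infty$, uniformly for bounded $t$,
\begin{align*}
Q_n(t)&:=\frac{n^2}{2\phi(0)}\big(G(t/n)+G(-t/n)\big)=t^2+O(n^{-2}),\\
E_n(t)&:=\frac{G(t/n-n)}{G(-n)}=\exp(t)+O(n^{-2}).
\end{align*}
\end{enumerate}
\end{proposition}

Part (b) turns formulas into weights. To \emph{evaluate $\sum_\nu c_\nu G(\ell_\nu)$ at scale $T$} means to take the forms $\ell_\nu^{[T]}$ as rows of $\Win$ and to put the coefficients $c_\nu$ in the desired row of $\Wout$. Constant terms in $\ell_\nu$ are read from the coordinate $1$. On columns with $\den=T$, the case $b=1$ says that the block computes the stated formula in the limit $T\to\infty$.

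\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:construction}

The weights depend on four positive parameters $n,T,\beta,T'$. Both heads below come from part (a) with the same $\beta$. All unspecified weights are zero.

\begin{itemize}
\item \emph{Layer 1.} The head has $\kappa_i=i$. Its map $V$ writes $(\langle w_j^\star,\bx\rangle)_{j\leq m}$ into $\bu$, and $T$ times the coordinate $1$ into $\den$. The feedforward network evaluates $Q_n(\bu_j-\bx_1)$ at scale $T$ and adds it to $\br_j$, for each $j\leq m$. Here $\bx_1$ is the first entry of $\bx$.

\item \emph{Layer 2.} The head has $\kappa_i=(-1)^i$. Its map $V$ writes $-\frac{k}{2\sigma^2}\br$ into $\bs$. The feedforward network evaluates
\begin{equation}\label{eqn:layer2}
n\sum_{j=1}^m\Big(E_n\big(\bs_j+\langle w_j^\star,\bx\rangle/n\big)-E_n(\bs_j)\Big)
\qquad\text{and}\qquad
\sum_{j=1}^mE_n(\bs_j)
\end{equation}
at scale $T$. It adds the first result to $\num$, and $T'$ times the second to $\den$.

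\item \emph{Layer 3.} The head is zero. The feedforward network evaluates $G(\num)-G(-\num)$ at scale $T'$ and adds it to $\out$.
\end{itemize}

The maps $V$ have rank at most $m+1$, and the layers use $2m$, $2m$ and $2$ neurons. Every vector passed to $\lambda$ has an entry $1$ and the entry $\out=0$. Hence every stage is defined and continuous for all prompts.

Fix a compact set $\cK$ and $\eps>0$. Let $\widetilde N$ and $\widetilde D$ be the two results of evaluating \eqref{eqn:layer2} in the last column. They do not depend on $T'$. We claim that
\begin{equation}\label{eqn:limits}
\lim_{n\to\infty}\;\lim_{T\to\infty}\;\lim_{\beta\to\infty}\;(\widetilde N,\widetilde D)=(N,D),
\end{equation}
where each limit is uniform on $\cK$ when the outer parameters are fixed.

First let $\beta\to\infty$. The attention weights do not depend on the prompt, and the feedforward maps are uniformly continuous on compact sets. So the limit is obtained by replacing the weights with their limits from (a). The first head then reads the preceding column, and column $2l$ has $\bu_j-\bx_1=\langle w_j^\star,x_l\rangle-y_l$. In the last column, the second head averages over the $k$ even columns.

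Next let $T\to\infty$. Every column $i\geq2$ enters the first two feedforward networks with $\den=T$. By (b) with $b=1$, the entry $\br_j$ of each such column tends to $Q_n(\bu_j-\bx_1)$. In the last column, therefore,
\[
\bs_j\longrightarrow s_{j,n}:=-\frac1{2\sigma^2}\sum_{l=1}^kQ_n\big(\langle w_j^\star,x_l\rangle-y_l\big).
\]
All entries of that column other than $\den$ stay bounded, so (b) applies again and gives
\[
\widetilde N\longrightarrow n\sum_{j=1}^m\big(E_n(s_{j,n}+z_j/n)-E_n(s_{j,n})\big),
\qquad
\widetilde D\longrightarrow\sum_{j=1}^mE_n(s_{j,n}).
\]

Finally let $n\to\infty$. By (c), we have $s_{j,n}\to s_j$. Also by (c), uniformly for bounded $s$ and $z$,
\[
E_n(s)\to\exp(s)
\qquad\text{and}\qquad
n\big(E_n(s+z/n)-E_n(s)\big)=z\exp(s)+O(1/n).
\]
This proves \eqref{eqn:limits}.

Since $D$ has a positive minimum on $\cK$, we can now fix $n$, then $T$, then $\beta$, so that $\widetilde D>0$ and $|\widetilde N/\widetilde D-\fstar|\leq\eps/2$ on $\cK$. The last column enters layer 3 as $T'\widetilde D\,e+v$. Here $v$ is continuous in the prompt, does not depend on $T'$, and has $v_{\num}=\widetilde N$ and $v_{\out}=0$. By (b) with $b=\widetilde D$ and the identity in (c), the output tends to $\widetilde N/\widetilde D$ uniformly on $\cK$ as $T'\to\infty$. For large $T'$ it is within $\eps$ of $\fstar$. \qed

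\subsubsection{Illustration of the construction}

For $k=2$, the final matrix has the following form, up to the errors just controlled. We omit the positional rows and mark unused entries by $*$. The matrix $W$ has rows $w_j^\star$, squares are entrywise, and $\tilde y_l=(y_l,0,\dots,0)$.
\[
\begin{array}{c|ccccc}
\bx & x_1&\tilde y_1&x_2&\tilde y_2&x_3\\
\bu & *&Wx_1&*&Wx_2&*\\
\br & *&(Wx_1-y_1\1)^2&*&(Wx_2-y_2\1)^2&*\\
\bs & *&*&*&*&(s_j)_{j\leq m}\\
\num& *&*&*&*&N\\
\den& *&*&*&*&T+T'D\\
\out& *&*&*&*&N/D
\end{array}
\]

\subsection{Proof of Proposition~\ref{prop:ops}}\label{sec:ops-proof}

(a) Let the key be the coordinate $\kappa_{i'}$ and the query be $\beta$ times the coordinate $1$. Factor $V$ through $\R^{d_{\rm att}}$. Maximizers of $\kappa$ receive equal weights, and the relative weight of any other index tends to zero.

\medskip\noindent
(b) Put $\ell^{[T]}(h)=T\rho(e)\big(\ell(h)-\ell(\1)h_{\out}\big)$. This form vanishes at $\1$, so for nonconstant $h$ with $h_{\out}=0$,
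\begin{equation}\label{eqn:read}
\ell^{[T]}(\lambda(h))=\frac{T\rho(e)}{\rho(h)}\,\ell(h).
\end{equation}
At $h=Tb\,e+v$, this equals $\ell(v)\rho(e)/\rho(be+v/T)$. Since $\rho$ is a seminorm, the denominator is within $\rho(v)/T$ of $b\rho(e)>0$.

\medskip\noindent
(c) The identity follows from $\Phi(t)+\Phi(-t)=1$. For the square, Taylor's theorem gives
\[
G(a)+G(-a)=a\big(\Phi(a)-\Phi(-a)\big)=2\phi(0)a^2+O(a^4),
\]
and we take $a=t/n$. For the exponential, let $a>0$. Integrating $(1-3u^{-4})\phi(u)\leq\phi(u)\leq(1+u^{-2})\phi(u)$ over $u\geq a$ gives the usual tail bound
\[
(1-a^{-2})\phi(a)\leq a\Phi(-a)\leq\phi(a).
\]
Thus $G(-a)=-\phi(a)(1+O(a^{-2}))$ as $a\to\infty$, and
\[
E_n(t)=\frac{\phi(n-t/n)}{\phi(n)}\big(1+O(n^{-2})\big)
=\exp\Big(t-\frac{t^2}{2n^2}\Big)\big(1+O(n^{-2})\big)=\exp(t)+O(n^{-2}).
\]
This proves the proposition, and with it Theorem~\ref{thm:main}. \qed

\section{Why a limit is necessary}\label{sec:exact}

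The following result is not used in the proof of Theorem~\ref{thm:main}. It shows that ``implements'' cannot be strengthened to exact equality in this architecture.

\begin{proposition}
Suppose that the $w_j^\star$ are not all equal. No transformer as in Section~\ref{sec:transformers}, of any depth, width and number of heads, equals $\fstar$ on a nonempty open set of prompts. This remains true if the output may be any linear form in the last column.
\end{proposition}

\begin{proof}
Suppose that equality holds on an open set. Choose a prompt $P$ in it for which the numbers $a_j=\langle w_j^\star,x_1\rangle$ are not all equal. Replace the query by $x_{k+1}+\tau x_1$. At every depth, the first $2k$ columns do not depend on $\tau$.

We show by induction that every vector added to the last column agrees, near $\tau=0$, with a bounded real-analytic function on $\R$. If this holds up to some stage, then the column agrees near $0$ with an analytic function $g$ on $\R$. A head adds a convex combination of fixed vectors with analytic weights, so it preserves the claim. For a feedforward network, note that $\rho(g)^2$ is analytic, nonnegative, and positive at $0$. Its zeros are isolated and of even order, so it has an analytic square root $r$ on $\R$ with $r(0)>0$. The quotient $(g-\bar g\1)/r$ has norm $\sqrt p$ away from these zeros, so its singularities are removable. It equals $\lambda(g)$ near $0$. Since $G$ is analytic, the induction is complete.

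Near $0$ the output is therefore $c\tau+B(\tau)$. Here $B$ is bounded and analytic on $\R$, and $c$ depends only on $x_1$ and the output form. The target is $\fstar(P)+\mu\tau$, where $\mu=\sum_ja_j\exp(s_j)/D$. By the identity theorem the two expressions agree for all $\tau$, which forces $\mu=c$. The same holds, with the same $c$, after a small change in $y_1$. But $\partial\mu/\partial y_1$ is $\sigma^{-2}$ times the variance of $a_j$ under the probabilities $\exp(s_j)/D$, and this variance is positive.
\end{proof}

\section{Two variants of the construction}\label{sec:variants}

\paragraph{Several prompt lengths:}
Only the second head depends on $k$. To remove this dependence, change the positional entry $(-1)^i$ to $2$ in column $1$, and let that head write
\[
-\frac{\exp(\beta)}{2\sigma^2}\,(\br_j-\br_1)
\]
into $\bs_j$. Column $1$ has $\bu=0$, so by \eqref{eqn:read} its entries $\br_j$ are all equal and it contributes nothing. As $\beta\to\infty$, the product $\exp(\beta)\,\alpha_{2k+1,i'}$ tends to $1$ for even $i'$ and to $0$ for odd $i'>1$. The proof in Section~\ref{sec:construction} now applies with $s_j-s_1$ in place of $s_j$, which leaves $N/D$ unchanged. The four parameters can then be chosen for any finite set of lengths at once.

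\paragraph{Mean squared error:}
Clipping the output gives convergence in $L^2$ under the Gaussian model. Let $h$ be the last column entering layer 3, let $t$ be the output of the original construction, and put $\theta=\rho(e)\big(\lambda(h)_{\den}-\lambda(h)_{\out}\big)$. Both $t$ and $\theta$ are linear forms in $\lambda(h)$. Since $\|\lambda(h)\|_2=\sqrt p$ and $\rho(e)\leq1/\sqrt p$, we always have $|\theta|\leq\sqrt2$. Moreover,
\[
\theta=\frac{\rho(e)(\widetilde D+T/T')}{\rho(\widetilde De+v/T')}\longrightarrow1
\]
uniformly on $\cK$ as $T'\to\infty$. Hence there is a sequence of parameters along which $(t,\theta)\to(\fstar,1)$ at every prompt.

For $R>0$, let layer 3 instead use three neurons to output $G(t+R\theta)-G(t-R\theta)-G(R\theta)$. As $G$ is $2$-Lipschitz and $G(0)=0$, this is at most $9R$ in absolute value. By bounded convergence it tends in $L^2$ to $C_R(\fstar)$, where
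\[
C_R(a)=G(a+R)-G(a-R)-G(R).
\]
We have $|C_R(a)|\leq4|a|+1$, and $C_R(a)\to a$ as $R\to\infty$. The bound $|\fstar|\leq\max_j|z_j|$ shows that $\fstar\in L^2$. Dominated convergence now gives $C_R(\fstar)\to\fstar$ in $L^2$. Three-layer transformers of one fixed size therefore come arbitrarily close to the least possible mean squared error.

\end{document}
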